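\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A Simple Analysis of Online Clustering with Randomized Skeleton Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the skeleton-based online clustering algorithm of
Choromanski, Kumar and Liu does not merge well-separated cores. Their theorem
cannot be proved as printed: we show that it is false, however rare the
outliers are. We prove it after two corrections, neither of which can be
omitted. The sets covering the cores must have diameter, rather than radius,
at most the query radius, and the informal assumption that outliers are rare
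must be quantified. We keep the original threshold and success probability,
need smaller skeletons, and obtain a condition on the outlier rate that is
sharp up to a logarithmic factor. The proof consists of three union bounds
and one deterministic lemma. Like the original analysis, it concerns saturated
skeletons with unit weights.
\end{abstract}

\section{Introduction}

Clustering a stream into groups of arbitrary shape is difficult because a few
outliers can form a bridge between two groups. The Skeleton-based Online
Clustering (SOC) algorithm of \citet{ckl} guards against this by keeping a
random sample, or skeleton, of each cluster. A cluster accepts a new point only
if an $\alpha$-fraction of its skeleton lies within distance $r$ of that point.

The main guarantee for SOC is Theorem 3.1 of \citet{ckl}. There are $k$ cores
at mutual distance more than $\Delta$, each covered by $s$ balls of radius
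$\Delta/4$. Each ball has relative mass at least $\Gamma$, and the outliers have
relative mass at most $\gamma\ll\Gamma$. The theorem asserts that for
$r=\Delta/4$, $\alpha=\Gamma/4$ and skeletons of size
\begin{equation}\label{eq:old}
\Omega\Bigl(\max\Bigl\{\frac{\gamma}{\Gamma^3}\log\frac{sk}{\epsilon},\
\frac{1}{\Gamma^2}\log\frac{nsk}{\epsilon}\Bigr\}\Bigr),
\end{equation}
with probability at least $1-4\epsilon$ no two cores are merged during the $n$
steps after the skeletons reach full size.

This assertion is false, for two separate reasons (Section~\ref{sec:counter}).
First, a point of a covering ball may be at distance $2r$ from almost all the
mass of that ball. The remedy is to use $r=\Delta/2$, the radius that appears in
the proof of the merging lemma of \citet{ckl}, or to keep $r=\Delta/4$ and cover
by balls of radius $\Delta/8$. Second, even with $r=\Delta/2$, a wrong merge can
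have probability of order $\gamma^2/\Gamma^4$ for arbitrarily large skeletons.
So ``$\gamma\ll\Gamma$'' has to mean at least $\gamma=O(\sqrt\epsilon\,\Gamma^2)$.

In this paper we prove the theorem with either remedy, under this condition on
$\gamma$ up to a logarithmic factor. The condition does not involve $n$, and
skeletons of size $O(\Gamma^{-2}\log(sk/\epsilon)+\Gamma^{-1}\log n)$ suffice.
The idea is that each covering ball is soon taken over by one cluster, which then
receives all later points of that ball. Every cluster touching a core therefore
grows linearly, and the outliers cannot keep up with it.

\subsection{Related work}

The only earlier proof we know of is that of \citet{ckl}. It combines Azuma's
and Chernoff's inequalities over five auxiliary events. We take two ideas from
it: a wrong merge needs a skeleton with many outliers (their Lemma 3.1), and a
cluster should be compared with the set of all points of its core and all outliers
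(their dominating points). We prove what we use of both. The comparison is not
enough by itself, because the points of a ball may be spread over several small
clusters. Lemma~\ref{lem:anchor} supplies the missing step.

A saturated skeleton is a min-wise sample in the sense of \citet{cohen} and
\citet{broder}. Such sketches can be inaccurate on sets that depend on their own
randomness \citep{ac}, and the clusters of SOC are sets of this kind. We take a union
bound over everything that can happen in a short initial period. This is a
familiar device, close to the computation paths method of \citet{bjwy}.

\section{Clustering Framework}\label{sec:framework}

The stream is $x_1,x_2,\ldots\in\mathbb{R}^D$. Points with different indices are
regarded as different even if their locations coincide. \emph{Time $t$} is the
moment after $x_t$ has been processed. For $X\subseteq\mathbb{R}^D$ we write $X[t]$
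for the set of points among $x_1,\ldots,x_t$ that lie in $X$.

\subsection{The saturated SOC algorithm}

We adopt the conventions under which \citet[Section 3.1]{ckl} analyze
\textit{MergeOnlySOC}: all skeletons have full size $h=h_{init}=H$, and all
weights equal one. The whole run is then the saturation phase. Our upper bounds
make no claim about skeleton growth, weight updates or splitting.

Each point receives $h$ keys, uniform on $[0,1]$ and independent of each other
and of the stream. The $j$th \emph{skeleton point} of a finite nonempty set $P$ is its
member with the smallest $j$th key. Let $\sigma(S,P)$ be the fraction of the $h$
skeleton points of $P$ that belong to $S$. A minimizer in a set is also a
minimizer in every subset containing it, so
\begin{equation}\label{eq:mono}
\sigma(S,P)\ge\sigma(S,P')\qquad\text{whenever } S\subseteq P\subseteq P'.
\end{equation}
A cluster \emph{claims} a new point $x$ if at least $\alpha h$ of its skeleton
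points are within distance $r$ of $x$. The algorithm unites $x$ and all clusters
that claim it into one cluster. If there are none, $x$ becomes a singleton.

\section{Theoretical analysis}

The points are drawn independently from a distribution $\mu$. The \emph{cores}
$R_1,\ldots,R_k$ are compact sets at mutual distance more than $\Delta$. Points in
$O=\mathbb{R}^D\setminus\bigcup_iR_i$ are \emph{outliers}. Put $A_i=R_i\cup O$ and
$\mu_i=\mu(A_i)>0$. A cluster is \emph{mixed} if it contains points of two cores.

\begin{definition}\label{def:model}
The model is \emph{$(s,r,\Gamma,\gamma)$-regular}, where $\Gamma>0$, if every
$R_i$ is the union of at most $s$ measurable \emph{cells} of diameter at most $r$,
possibly overlapping, and
\[
\mu(B)\ge\Gamma\mu_i\ \text{ for each cell $B$ of $R_i$},\qquad
\mu(O)\le\gamma\mu_i .
\]
\end{definition}

Both inequalities hold in the model of \citet{ckl}. There, component $i$ is
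chosen with probability $\pi_i$ and produces a point of $R_i$ with probability
$p_i$. Such a point falls in each covering ball with probability at least $p_i^b$.
With $p^f=\sum_i(1-p_i)$, the parameters are
\[
\Gamma=\min_i\frac{\pi_ip_ip_i^b}{p^f+\pi_ip_i},\qquad
\gamma=\max_i\frac{p^f}{p^f+\pi_ip_i}.
\]
Take as cells the intersections of the cores with their covering balls. The
inequalities follow from $\mu(B)\ge\pi_ip_ip_i^b$, $\mu_i\le p^f+\pi_ip_i$,
$\mu(O)\le p^f$ and $\mu(R_i)\ge\pi_ip_i$.

For $0<\epsilon\le1/4$ set
\[
N=\frac{75}{\Gamma}\log\frac{4sk}{\epsilon},\qquad T_i=\lceil N/\mu_i\rceil .
\]
Thus $N\le\mu_iT_i<N+1$: by time $T_i$ about $N$ points have fallen in $A_i$.

\begin{theorem}\label{thm:main}
Let the model be $(s,r,\Gamma,\gamma)$-regular with $r\le\Delta/2$. Run SOC with
radius $r$, threshold $\alpha=\Gamma/4$ and $h\ge\frac{144}{\Gamma}(5N+2\log n)$.
Then a mixed cluster appears by time $n$ with probability at most
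\[
2\epsilon+(5K\gamma)^2,\qquad\text{where } K=N+30/\Gamma^2 .
\]
In particular, if $\gamma\le\sqrt\epsilon/(4K)$, then with probability at least
$1-4\epsilon$ no two cores are merged by time $n$.
\end{theorem}

The requirement on $h$ is implied by \eqref{eq:old} with a suitable constant.
If $\log(4sk/\epsilon)\le1/\Gamma$, then $K\le105/\Gamma^2$, and the term
$(5K\gamma)^2$ matches the lower bound of Proposition~\ref{prop:rate} up to a
constant factor.

Theorem 3.2 of \citet{ckl} asserts further that each core is eventually held by
one cluster. This needs a connectivity assumption, since distant pieces of a core
are never united. Call the model \emph{linked} if, for each $i$, the cells of $R_i$
form a connected graph when $B$ and $B'$ are joined whenever
$\mu(B\cap B')\ge\Gamma\mu_i$.

\begin{theorem}\label{thm:linked}
In the setting of Theorem~\ref{thm:main}, let the model be linked. With probability
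at least $1-3\epsilon-(10N\gamma)^2$, no mixed cluster appears by time $n$, and
$R_i[t]$ lies in a single cluster at time $t$ for all $i$ and all $2T_i\le t\le n$.
\end{theorem}

So for linked cores it is enough that $\gamma/\Gamma$ be a small multiple of
$\sqrt\epsilon/\log(4sk/\epsilon)$. Both theorems are derived in the Appendix from
the lemma below.

\subsection{Anchor Lemma}

Call a set of stream points in $A_i$ \emph{$i$-tame} if its points with index greater than
$2T_i$ are the same as those of $X[t]$, for some $1\le t\le n$ and some $X$ of the
form $A_i$, $O$, $B$ or $B\cup O$, where $B$ is a cell of $R_i$. Its earlier points
are arbitrary. In particular, every subset of $A_i[2T_i]$ is $i$-tame. Tameness
does not depend on the keys. Consider two events, each required for all $i$.

\begin{itemize}
\item[$\mathcal{E}_1$:] For $I=(T_i,2T_i]$ and for every $I=[1,t]$ with $t\ge T_i$,
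among the points with index in $I$ at most $\frac65\mu_i|I|$ lie in $A_i$, and at
least $\frac45\Gamma\mu_i|I|$ lie in each cell of $R_i$.
\item[$\mathcal{E}_2$:] For all $i$-tame sets $S\subseteq P\ne\emptyset$, we have
$\sigma(S,P)\ge\alpha$ if $|S|\ge\frac\Gamma3|P|$, and $\sigma(S,P)<\alpha$ if
$|S|\le\frac\Gamma6|P|$.
\end{itemize}

\begin{lemma}\label{lem:anchor}
Assume $\mathcal{E}_1$, $\mathcal{E}_2$ and $|O[2T_i]|\le1$. Let $2T_i\le t\le n$,
and suppose no cluster is mixed at time $t$. Then each cell $B$ of $R_i$ has an
\emph{anchor} $G_B\subseteq B[t]$ such that, at time $t$:
\begin{itemize}
\item[(a)] $G_B\supseteq B[t]\setminus B[T_i]$ and $|G_B|\ge\frac25\Gamma\mu_it$;
\item[(b)] each anchor lies in a single cluster;
\item[(c)] each cluster meeting $R_i$ contains an anchor.
\end{itemize}
\end{lemma}

\begin{proof}
Write $T=T_i$. Clusters only grow, so up to time $t$ every cluster meeting $R_i$
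lies in $A_i$. Applying $\mathcal{E}_2$ to each cluster and summing gives:
\begin{itemize}
\item[$(*)$] Let $u\le2T$, and let $Q\subseteq A_i[u-1]$ be a nonempty union of
clusters at time $u-1$, none of which claims $x_u$. Then fewer than
$\frac\Gamma3|Q|$ points of $Q$ are within distance $r$ of $x_u$.
\end{itemize}

(a) Let $x_\tau$ be the last point of $B[T]$, and let $M$ be the set of points of
$B[T]$ outside the cluster of $x_\tau$ at time $\tau$. They are within distance $r$
of $x_\tau$ and their clusters did not claim it, so $|M|\le\frac\Gamma3|A_i[T]|
\le\frac25\Gamma\mu_iT$ by $(*)$ and $\mathcal{E}_1$. Hence, for all $u\ge T$,
\begin{equation}\label{eq:anchor}
|B[u]\setminus M|\ \ge\ \tfrac25\Gamma\mu_iu\ \ge\ \tfrac\Gamma3|A_i[u]| .
\end{equation}
Take $G_B=B[t]\setminus M$.

(b) The set $S=B[u]\setminus M$ lies in one cluster at time $u=T$. Suppose it lies
in a cluster $P$ at some time $u$ with $T\le u<t$. Both $S$ and $A_i[u]$ are
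$i$-tame, so \eqref{eq:mono}, \eqref{eq:anchor} and $\mathcal{E}_2$ give
$\sigma(S,P)\ge\sigma(S,A_i[u])\ge\alpha$. Thus $P$ claims $x_{u+1}$ if
$x_{u+1}\in B$, and (b) follows by induction.

(c) Let $P$ be a cluster with $C=P\cap R_i[t]\ne\emptyset$. If some point of $C$
arrived after time $T$, we are done by (a) and (b). Otherwise, count the pairs
$(z,x_u)$ at distance at most $r$ with $z\in C$, $x_u\in R_i$ and $T<u\le2T$.
Each $z$ is in at least $\frac45\Gamma\mu_iT$ pairs, supplied by a cell containing
it. On the other hand, each such $x_u$ is outside $P$, so $(*)$ applies to
$Q=P\cap A_i[u-1]$. This set contains $C$ and has size at most $|C|+1\le2|C|$.
The number of pairs is therefore less than
$\frac{2\Gamma}3|C|\cdot\frac65\mu_iT=\frac45\Gamma\mu_iT\,|C|$, a contradiction.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We now show that both corrections are needed. Our examples are instances of the
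model of \citet{ckl}, with $\Gamma$ and $\gamma$ given by their formulas,
$k=2$ and $\pi_1=\pi_2=1/2$. The data are integers and $r=6/5$, so only equal or
adjacent sites interact. As before, $\alpha=\Gamma/4$.

Each example fixes a pattern for a bounded number of arrivals at certain sites.
The pattern determines the clusters at those sites until the decisive step. Hence,
as $h\to\infty$, their skeleton proportions converge in probability to the true
proportions. Also, with probability tending to one, each of these points enters
the skeleton on arrival, and then the original pseudocode changes no weight in
these clusters. So the examples apply to the weighted algorithm with
$h_{init}=H$ as well.

\begin{proposition}\label{prop:radius}
There are models with arbitrarily small $\gamma>0$ and $\Gamma=1-\gamma$, each core
being covered by one ball of radius $\Delta/4$, in which SOC with $r=\Delta/4$
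merges the cores with probability at least $10^{-5}$ for all large $n$ and $h$.
\end{proposition}

\begin{proof}
Let $\Delta=24/5$, $R_1=[-2,0]$ and $R_2=[5,7]$. Give mass $\eta$ to each of
$0,1,\ldots,5$, and divide the rest equally between $-2$ and $7$. Then
$p_i=1-4\eta$, $p_i^b=1$, $\gamma\le16\eta$ and $\Gamma=1-\gamma$. The sites $-2$
and $7$ interact with no others. With probability $6^{-6}>2\cdot10^{-5}$, the first
six arrivals at the remaining sites are $0,2,1,5,4,3$, in this order. The first
five form the clusters $\{0,1,2\}$ and $\{4,5\}$. The point $3$ is within distance
$r$ of a third of the former and half of the latter. Since $\alpha<1/4$, both claim
it with probability tending to one.
\end{proof}

Taking $\epsilon=10^{-6}$ refutes the printed theorem, whatever the constant in
\eqref{eq:old} and however small $\gamma/\Gamma$ is.

\begin{proposition}\label{prop:rate}
There is an absolute constant $c>0$ with the following property. For $s\ge2$ and
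$0<q\le1/(4s^2)$ there is an $(s,\Delta/2,\Gamma,\gamma)$-regular model, with
$\frac3{4s}\le\Gamma\le\frac1s$ and $3q\le\gamma\le4q$, in which SOC with
$r=\Delta/2$ merges the cores with probability at least $c\gamma^2/\Gamma^4$ for all
large $n$ and $h$.
\end{proposition}

\begin{proof}
Let $\Delta=12/5$, $R_1=\{0,-3,\ldots,-3(s-1)\}$ and $R_2=\{3,6,\ldots,3s\}$, with
single sites as cells. Give mass $q/2$ to each of $1$ and $2$, and mass $(1-q)/(2s)$
to each core site. Then $\gamma=4q/(1+3q)$ and $\Gamma=(1-\gamma)/s$.

The sites $0,1,2,3$ interact with no others, so consider only arrivals there. Each
of $1$ and $2$ has conditional probability
$\theta=\frac{q/2}{q+(1-q)/s}\in[qs/4,qs/2]$. Suppose the first two arrivals are $0$
and $3$ in some order, and the next $2s-2$ include exactly one $1$ and exactly one
$2$. As $s\theta\le1/8$, this has probability
\[
2\bigl(\tfrac12-\theta\bigr)^2(2s-2)(2s-3)\,\theta^2(1-2\theta)^{2s-4}
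=\Omega(s^2\theta^2)=\Omega(\gamma^2/\Gamma^4).
\]
By symmetry let $1$ precede $2$. When $2$ arrives, one cluster consists of the
copies of $3$, and it claims $2$. Another consists of the point $1$ and the copies
of $0$. The point $1$ makes up at least a fraction $1/(2s)\ge2\alpha$ of it, so this
cluster also claims $2$ with probability tending to one.
\end{proof}

For $q=1/(4s^2)$ and $s\to\infty$, the ratio $\gamma/\Gamma$ tends to zero while the
probability of a wrong merge stays above a positive constant.

\section{Conclusions}

We have shown that the published guarantee against wrong merges for SOC needs two
corrections, and that the corrected statement follows from one structural fact:
every cluster that meets a core contains a linearly growing anchor. The same fact
gives exact recovery of linked cores. It remains to determine whether the factor
$\Gamma^{-2}$ in the skeleton size is necessary, and whether similar guarantees
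hold with weight updates and growing skeletons.

\section{Appendix}

The only outside result we use is Chernoff's bound in its maximal form. Let $Z_t$
count the successes in the first $t$ of a sequence of independent trials with
success probability $p$. For $0<\delta<1$ and an integer $T\ge1$,
\begin{equation}\label{eq:chernoff}
\begin{aligned}
\mathbb{P}\bigl(\exists t\ge T: Z_t\le(1-\delta)p_0t\bigr)&\le e^{-\delta^2p_0T/3}
&&\text{if } p\ge p_0,\\
\mathbb{P}\bigl(\exists t\ge T: Z_t\ge(1+\delta)p_0t\bigr)&\le e^{-\delta^2p_0T/3}
&&\text{if } p\le p_0.
\end{aligned}
\end{equation}
This is the usual bound for $Z_T$, with Markov's inequality replaced by the
inequality $\mathbb{P}(\exists t\ge T:Y_t\ge y)\le\mathbb{E}Y_T/y$ for the nonnegative
reverse submartingale $Y_t=e^{\lambda TZ_t/t}$ \citep[see][Section 2.3, Theorem 2]{mr}.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
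Let $\mu_*=\min_i\mu_i$, and let $\mathcal{E}_3$ be the event that
$|O[t]|\le\max\{1,\mu_*t/K\}$ for all $t$. We bound the probability that each of the
three events fails, and then show that together they exclude a mixed cluster.

\emph{Counts.} By \eqref{eq:chernoff} with $\delta=1/5$, the event $\mathcal{E}_1$
fails with probability at most $2k(s+1)e^{-\Gamma N/75}\le\epsilon$.

\emph{Skeletons.} Condition on a stream satisfying $\mathcal{E}_1$. The set
$A_i[2T_i]$ has at most $2^{2.4(N+1)}\le e^{2N}$ subsets, so there are at most
$4sne^{2N}$ sets that are $i$-tame. For a fixed pair $S\subseteq P$, the variable
$h\sigma(S,P)$ is binomial with parameters $h$ and $|S|/|P|$. Apply
\eqref{eq:chernoff} with $(p_0,\delta)=(\Gamma/3,1/4)$ or $(\Gamma/6,1/2)$. Then
$\mathcal{E}_2$ fails with conditional probability at most
\[
k\bigl(4sne^{2N}\bigr)^2e^{-\Gamma h/144}\le16ks^2e^{-N}\le\epsilon .
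\]

\emph{Outliers.} If $\mathcal{E}_3$ fails, then for some $\ell\ge2$ there are $\ell$
outliers among the first $m=\lfloor\ell K/\mu_*\rfloor$ points. For a given $\ell$
this has probability at most $\binom m\ell(\gamma\mu_*)^\ell\le(eK\gamma)^\ell$. We
may assume $eK\gamma\le2/3$, as otherwise $(5K\gamma)^2>1$. The sum over $\ell\ge2$ is
then at most $3(eK\gamma)^2\le(5K\gamma)^2$.

\emph{The first mixed cluster.} Assume all three events. Since
$\mu_*T_i<N+1\le K$, the event $\mathcal{E}_3$ gives $|O[2T_i]|\le1$ for every $i$.
Suppose the first mixed cluster is created by $x_{t+1}$, where $t<n$. By construction, any two
points of a cluster are joined within it by a path with steps of length at most
$r$. Cores are more than $2r$ apart, so the mixed cluster contains at least two
outliers. Consequently, for every $i$,
\begin{equation}\label{eq:late}
t\ge2T_i\qquad\text{and}\qquad |O[t]|\le\mu_*(t+1)/K\le2\mu_it/K .
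\end{equation}

Let $P$ be a cluster at time $t$ that meets $R_i$. By Lemma~\ref{lem:anchor} it
contains an anchor $G$, and $K\ge30/\Gamma^2$ gives
$|O[t]|\le\Gamma^2\mu_it/15\le\frac\Gamma6|G|$. An outlier with the smallest $j$th
key in $P$ has a smaller $j$th key than all of $G$. Since $O[t]$ and $G\cup O[t]$ are
$i$-tame, $\mathcal{E}_2$ yields
\begin{equation}\label{eq:few}
\sigma(O[t],P)\le\sigma(O[t],G\cup O[t])<\alpha .
\end{equation}
So if $P$ claims $x_{t+1}$, one of its skeleton points within distance $r$ of
$x_{t+1}$ lies in $R_i$. It follows that every core met by the new cluster is within
distance $r$ of $x_{t+1}$, including any core that contains $x_{t+1}$ itself. As
$2r\le\Delta$, there is at most one such core, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linked}}

\begin{proof}
Up to and including \eqref{eq:late}, the preceding proof uses only $K\ge N+1$. Repeat
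it with $K=2N$. Fix a spanning tree on the cells of each core, and require two more
things for every $i$: for each tree edge $BB'$, some point with index in $(T_i,2T_i]$
lies in $B\cap B'$; and $|A_i[t]|\ge\frac45\mu_it$ for all $t\ge T_i$. These fail with
total probability at most $k(s-1)e^{-\Gamma N}+ke^{-N/75}\le\epsilon$.

Let $2T_i\le t\le n$ be a time at which no cluster is mixed. By
Lemma~\ref{lem:anchor}(a), the anchors of cells adjacent in the tree intersect. By (b),
all anchors of $R_i$ lie in one cluster $P$, and by (c), $P\supseteq R_i[t]$.

It remains to exclude a first mixed cluster at time $t+1\le n$. In that case
\eqref{eq:late} gives $|O[t]|\le\mu_it/N\le\frac\Gamma6|A_i[t]|$. So \eqref{eq:few}
holds with $G=R_i[t]$, and we reach the same contradiction as before.
\end{proof}

\end{document}
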